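# Exact gain conditions for universal dual-port grid-forming control of linearized hybrid ac/dc systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hybrid ac/dc power systems under universal dual-port grid-forming (GFM) control, in the linearized model of Subotić and Groß with quasi-static lines. Their stability theorem requires equal proportional gains on each dc network, an upper bound on every derivative gain, and a restricted ac topology. We replace the gain requirements by i) a product rule along cycles and ii) inequalities, decided by one maximum flow computation, that bound the mismatch of the controller time constants. Under these two conditions, the system is asymptotically stable if and only if some source responds to imbalances and the undamped machines have no hidden oscillation. The latter holds on every topology for almost all inertias. Both gain conditions are also necessary in the following sense. On every graph in which each converter has a machine attached to it alone, gains that violate them produce a growing mode for some choice of the ac parameters, the dc node parameters, and dc conductances within prescribed bounds.

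## I. Introduction

A voltage source converter (VSC) under universal dual-port GFM control sets its ac frequency by proportional-derivative (PD) feedback of its dc voltage. The same law serves renewable generation, storage, and high voltage dc (HVDC) transmission [1], [3], [4]. A converter is usually tuned without detailed knowledge of the grid around it. It is therefore natural to ask which gains are safe for all grids.

Subotić and Groß [1, Thm. 1], building on [2], prove asymptotic stability of the linearized system under four hypotheses:

1. The proportional gains $k_{\omega,l}$ agree on each dc subnetwork.
2. The derivative gains satisfy $k_{p,l}<2k_{\omega,l}c_l r_{\mathrm{eq},l}$, where $c_l$ is the dc capacitance and $r_{\mathrm{eq},l}$ is the parallel resistance of the dc lines at the VSC.
3. Some source responds to frequency or dc voltage.
4. Each undamped machine has a suitable neighbor of its own.

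The second hypothesis forces the derivative gain to zero as dc lines become more efficient. It is noted in [1] that the first two can be relaxed for particular configurations.

The closest later work is by Saba and Groß [5]. They give sufficient frequency-domain conditions for general bus dynamics, and use damper windings to avoid restrictions on the ac topology. They also observe that stability can be certified from the coherence of the controllers on a dc network. Their test uses the extreme Laplacian eigenvalues and the least damped bus. Line dynamics and experiments are treated in [6], and passivity-based designs for interlinking converters in [7]. To our knowledge, the exact set of safe gains has not been determined.

We determine this set for the model of [1], using the data that enter the conditions of [1]. Let $\tau_l=k_{p,l}/k_{\omega,l}$ at a VSC and $\tau_l=0$ at the other dc buses. Let $\bar g_{lk}$ be an upper bound on the conductance of dc line $\{l,k\}$. The exact replacement for the second hypothesis is that every set $S$ of dc buses satisfies

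$$
\sum_{\text{dc lines }\{l,k\}\subseteq S}\bar g_{lk}(\tau_l-\tau_k)^2\;\le\;4\sum_{l\in S}c_l\tau_l . \tag{1}
$$

The exact replacement for the first is a product rule for the proportional gains along cycles.

Theorem 1 shows that these conditions suffice on every graph and that the remaining hypotheses can then be made necessary and sufficient. It contains [1, Thm. 1]. Theorem 2 shows that neither gain condition can be weakened if the ac parameters and dc nodes are unknown and the dc conductances are only bounded above. This holds on each graph in which every VSC has a machine attached to it alone. For fully known dc networks, Theorem 3 gives a frequency-domain test that is exact apart from a boundary case.

As consequences, the constant 2 above improves to the optimal value 4, and matched time constants on an HVDC grid need no upper bound. For PD control on source-free dc networks, the coherence condition of [5] implies (1). On a chain of $n$ converters it tolerates a mismatch of order at most $1/n$, whereas the tolerance under (1) does not vanish as $n$ grows.

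Several tools are borrowed. Our LaSalle function adds one term to a weighted version of the energy function in [1], using a multiplier of Popov type. The eigenvector test for undamped machines follows [8], [9]. The principle that an active device can be destabilized by a passive environment goes back to [10], [11], and single-frequency synthesis of mechanical networks appears in [12]. Here the environment must be built from generators and dc sources on a prescribed graph.

**Notation.** We write $j$ for the imaginary unit, $(\cdot)^*$ for the conjugate transpose, and $\mathbb 1$ for a vector of ones. The relation $k\sim l$ means that a dc line joins $k$ and $l$. All signals are deviations from the operating point.

## II. Power system modeling

We use the model of [1] and write all devices in a common form.

### A. Network model

The node set $\mathcal N$ consists of machines $\mathcal N_{\rm ac}$, VSCs $\mathcal N_{\rm c}\neq\emptyset$, and dc nodes $\mathcal N_{\rm dc}$. The ac lines $\mathcal E_{\rm ac}$ join nodes of $\mathcal N_{\rm ac}\cup\mathcal N_{\rm c}$ and have susceptances $b_{lk}>0$. The dc lines $\mathcal E_{\rm dc}$ join the *dc buses* $\mathcal N_{\rm dc}\cup\mathcal N_{\rm c}$ and have conductances $0<g_{lk}\le\bar g_{lk}$. Two VSCs may be joined by lines of both kinds.

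The overall graph is connected. The components of the ac graph and of the dc graph are called *subnetworks*, and each of them contains a VSC. The weighted Laplacians $L_{\rm ac}$ and $L_{\rm dc}$ are padded with zeros to size $|\mathcal N|$. As in [1], lines are quasi-static, ac lines are lossless, and dc flows are linearized at equal voltages.

### B. Power conversion and power sources

Let $x_l$ be the rotor speed of a machine or the voltage of a dc bus. Let $c_l>0$ be the corresponding scaled inertia or capacitance, and let $\theta$ collect the ac angles. Every node obeys

$$
c_l\dot x_l=-d_lx_l+P_l-(L_{\rm ac}\theta)_l-(L_{\rm dc}x)_l, \tag{2}
$$

$$
T_l\dot P_l=-P_l-k_{{\rm g},l}x_l . \tag{3}
$$

The coefficient $d_l\ge0$ is an instantaneous response, such as that of curtailed photovoltaics (PV) or a curtailed wind turbine. Equation (3), with $T_l>0$ and $k_{{\rm g},l}\ge0$, describes a governor, a pitch controller, or a controllable dc source.

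If $k_{{\rm g},l}=0$, then $P_l$ decays on its own, and we set $P_l=0$. At a VSC, $k_{{\rm g},l}=0$. The model in [1] also has $d_l=0$ there; we allow $d_l\ge 0$ to cover sources on the dc link as in [5].

## III. Universal dual-port GFM control

Machines satisfy $\dot\theta_l=x_l$. Each VSC applies the control

$$
\dot\theta_l=k_{\omega,l}x_l+k_{p,l}\dot x_l,\qquad k_{\omega,l},\,k_{p,l}>0. \tag{4}
$$

Put $\kappa_l=k_{\omega,l}$ and $\tau_l=k_{p,l}/k_{\omega,l}$ at VSCs. Put $\kappa_l=1$ at all other nodes and $\tau_l=0$ at machines. Then $\dot\theta_l=\kappa_l(x_l+\tau_l\dot x_l)$ for both machines and VSCs.

At a dc node, $\tau_l$ is only an analysis parameter. The *default* choice is $\tau_l=0$. More generally, we call $\tau$ *admissible* if $\tau_l\ge0$ and $\tau_lk_{{\rm g},l}=0$ at every dc node.

## IV. End-to-end stability analysis

### A. Overall linearized model

The state of (2)–(4) is $(\eta,x,P)$. Here $\eta=B^{\mathsf T}\theta$, $B$ is the ac incidence matrix, and $\eta$ ranges over the image of $B^{\mathsf T}$. Define

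$$
y_l(s)=c_ls+d_l+\frac{k_{{\rm g},l}}{1+T_ls},\qquad z_l=\kappa_l(1+s\tau_l)x_l .
$$

A number $s\ne0$ with $\operatorname{Re}s\ge0$ is an eigenvalue if and only if some nonzero complex vector $x$ satisfies

$$
y_l(s)x_l+(L_{\rm dc}x)_l+\tfrac1s(L_{\rm ac}z)_l=0\qquad\text{for all } l\in\mathcal N. \tag{5}
$$

The eigenvector is then given by $\eta=B^{\mathsf T}z/s$ and $P_l=-k_{{\rm g},l}x_l/(1+T_ls)$.

### B. Stability conditions on the VSC control gains

**Condition A (Balanced proportional gains).** There are weights $\rho_l>0$ such that $\rho_l$ is constant on each ac subnetwork and $\sigma_l:=\rho_l\kappa_l$ is constant on each dc subnetwork.

Assign the gain $\kappa_k/\kappa_l$ to a dc line traversed from $l$ to $k$, and the gain $1$ to each ac line. Propagating $\rho$ along a spanning tree shows that Condition A holds if and only if the gains multiply to $1$ around every simple cycle. Parallel ac and dc lines count as a cycle.

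**Condition B (Bounded mismatch of time constants).** Inequality (1) holds for every $S\subseteq\mathcal N_{\rm dc}\cup\mathcal N_{\rm c}$.

Both sides of (1) are additive over the components of the dc graph induced by $S$. It is therefore enough to consider connected sets. The next lemma avoids enumerating them.

**Lemma 1 (Sharing the mismatch).** *Condition B holds if and only if there are shares $\lambda_{lk}\ge0$, with $\lambda_{lk}+\lambda_{kl}=1$ on each dc line, such that every dc bus satisfies*

$$
\sum_{k\sim l}\lambda_{lk}\bar g_{lk}(\tau_l-\tau_k)^2\le4c_l\tau_l . \tag{6}
$$

*One maximum flow computation decides whether such shares exist.*

### C. Stability conditions on the sources and the ac network

**Condition C (Responsive source).** Some node has $d_l+k_{{\rm g},l}>0$.

This is [1, Cond. 3]. Let $\mathcal U$ be the set of machines with $d_l=k_{{\rm g},l}=0$, such as synchronous condensers.

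**Condition D (No hidden oscillation).** There are no $\nu>0$ and real $\xi\neq0$, with $\xi$ supported on $\mathcal U$, such that $L_{\rm ac}\xi=\nu^2\operatorname{diag}(c)\,\xi$.

### D. Small-signal stability

Given the weights of Condition A and the shares of Lemma 1, define

$$
\begin{aligned}
2V={}&\sum_{\{l,k\}\in\mathcal E_{\rm ac}}\rho_lb_{lk}(\theta_l-\theta_k)^2+\sum_l\sigma_l(c_l+\tau_ld_l)x_l^2+\sum_{l:\,k_{{\rm g},l}>0}\frac{\sigma_lT_l}{k_{{\rm g},l}}P_l^2\\
&+\sum_l\sum_{k\sim l}\sigma_l\lambda_{lk}g_{lk}\tau_k(x_l-x_k)^2 .
\end{aligned}
$$

The last sum is the new term. Also define

$$
e_l=c_l\tau_l-\tfrac14\sum_{k\sim l}\lambda_{lk}g_{lk}(\tau_l-\tau_k)^2,
$$

which is nonnegative by (6).

**Proposition 1 (LaSalle function).** *Let Condition A hold, and let Condition B hold for an admissible $\tau$. Then $V$ is positive definite and*

$$
\begin{aligned}
-\dot V={}&\sum_l\sigma_l\big(d_lx_l^2+e_l\dot x_l^2\big)+\sum_{l:\,k_{{\rm g},l}>0}\frac{\sigma_l}{k_{{\rm g},l}}P_l^2\\
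&+\sum_l\sum_{k\sim l}\sigma_l\lambda_{lk}g_{lk}\Big(x_l-x_k+\tfrac12(\tau_l-\tau_k)\dot x_l\Big)^2 .
\end{aligned} \tag{7}
$$

**Proposition 2 (Modes on the imaginary axis).** *Let Condition A hold.*

*i) Zero is an eigenvalue if and only if Condition C fails.*

*ii) If Condition D fails, there is an eigenvalue $j\nu$ with $\nu>0$. The converse holds if Condition B holds for an admissible $\tau$.*

**Theorem 1 (Stability of hybrid ac/dc systems).** *Let Condition A hold, and let Condition B hold for some admissible $\tau$. Then the origin of (2)–(4) is Lyapunov stable. It is asymptotically stable if and only if Conditions C and D hold.*

Indeed, Proposition 1 gives Lyapunov stability and excludes eigenvalues with positive real part. Proposition 2 settles the imaginary axis. By linearity, asymptotic stability also gives a unique, exponentially stable equilibrium for every constant load disturbance.

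### E. Necessity of the gain conditions

Call the graph *terminated* if every VSC has a *pendant* machine, that is, a machine whose only line leads to that VSC. Attaching one generator to each VSC makes any graph terminated and does not affect Conditions A and B.

Fix the graph, the VSC data $(c_l,k_{p,l},k_{\omega,l})$, and the bounds $\bar g_{lk}$. An *instance* is any choice of the remaining parameters allowed in Section II. An instance is *governed* if $d_l=0$ at all nodes and $k_{{\rm g},l}>0$ at all machines and dc nodes.

**Theorem 2 (Exact set of stabilizing gains).** *On every terminated graph, the following are equivalent.*

*i) Condition A holds, and Condition B holds for the default $\tau$.*

*ii) Every instance that satisfies Conditions C and D is asymptotically stable.*

*iii) No governed instance has an eigenvalue with positive real part.*

*If (1) fails for the default $\tau$ on a connected set $S$, an unstable governed instance exists with $g_{lk}=\bar g_{lk}$ on all dc lines inside $S$.*

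Governed instances lie in the model of [1] and satisfy its source and topology conditions. The instability is thus caused by the gains.

### F. Known dc networks

More gains can be certified if all dc parameters are known. Let $Y(s)$ be the Schur complement onto $\mathcal N_{\rm c}$ of the dc-bus block of $L_{\rm dc}+\operatorname{diag}(y_l(s))$. Put

$$
G(s)=Y(s)\operatorname{diag}(k_{\omega,l}+sk_{p,l})^{-1},\qquad Q(\nu)=G(j\nu)+G(j\nu)^* .
$$

**Theorem 3 (Fixed dc data).** *Fix all dc lines, dc nodes, and VSCs with their parameters. Let $k_{\omega,l}$ be constant on each dc subnetwork.*

*i) Suppose $Q(\nu)\succ0$ for all $\nu>0$. Then, for every ac network that makes the graph connected, the system is asymptotically stable if and only if Conditions C and D hold.*

*ii) Suppose $Q(\nu)$ has a negative eigenvalue for some $\nu>0$. Then some connected ac network, joining all VSCs and $|\mathcal N_{\rm c}|+3$ machines with governors, gives the system an eigenvalue with positive real part.*

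Part i) is a passivity argument. Part ii) shows that any test on the dc data that is valid for all ac networks implies $Q(\nu)\succeq0$ for all $\nu>0$. Theorem 3 does not decide the remaining case in which $Q$ is semidefinite and somewhere singular. Theorem 2 has no such gap.

## V. Interpretation of the conditions and control tuning

### A. Proportional gains

Equal gains on each dc subnetwork, as in [1, Cond. 1], imply Condition A. To see this, take $\rho_l=1$ at machines and VSCs, and let $\rho_l$ equal the common gain at dc nodes.

Consider the graph whose vertices are the subnetworks and whose edges are the VSCs. If it is a tree, Condition A holds for all gains. For two HVDC links between the same two ac areas, it requires only that the ratio of the two terminal gains be the same on both links. For a link inside one ac area, it requires equal gains. In the sense of Theorem 2, an arbitrarily small imbalance around a cycle can destabilize the system, whatever the derivative gains are.

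### B. Derivative gains

Let $1/r_{{\rm eq},l}=\sum_{k\sim l}\bar g_{lk}$.

**Corollary 1 (Local tuning rules).** *Condition B holds for the default $\tau$ if all VSCs satisfy a), or if all VSCs satisfy b):*

$$
\text{a) }\ k_{p,l}\le4k_{\omega,l}c_lr_{{\rm eq},l},\qquad\qquad \text{b) }\ \sum_{k\sim l}\bar g_{lk}\frac{(\tau_l-\tau_k)^2}{\tau_l+\tau_k}\le4c_l .
$$

*Conversely, Condition B for the default $\tau$ implies a) at every VSC whose dc neighbors are all dc nodes.*

Rule a) doubles the range allowed by [1, Cond. 2]. By the converse and Theorem 2, the constant 4 cannot be increased.

Now suppose that a dc subnetwork has $k_{{\rm g},l}=0$ at all its nodes and that its VSCs share one ratio $k_{p,l}/k_{\omega,l}$. Assigning this ratio to its dc nodes is admissible and makes the left side of (1) vanish. The common ratio can therefore be arbitrarily large, for any conductances and capacitances. This covers multi-terminal HVDC grids and PV collector networks.

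### C. Conditions on the ac topology

**Proposition 3 (Hidden oscillations are exceptional).**

*i) The topology condition [1, Cond. 5] implies Condition D.*

*ii) For every graph and all susceptances, Condition D holds for Lebesgue almost every choice of the inertias $(c_l)_{l\in\mathcal U}$.*

Together with Sections V-A and V-B, part i) shows that Theorem 1 contains [1, Thm. 1]. Part ii) removes the restriction on the topology for almost all inertias. Graph conditions that exclude hidden oscillations for all parameter values are studied in [2], [9].

### D. Relation to the coherence condition

Consider a dc subnetwork of $n\ge2$ VSCs without sources, with a common $k_\omega$ and with $\bar g=g$. Let $\mu_2$ and $\mu_n$ be the smallest positive and the largest eigenvalue of its Laplacian. Let $q_l(s)=1/(k_\omega+sk_{p,l})$, and let $q_{\rm av}$ and $\tau_{\rm av}$ denote means over the subnetwork. Condition 2.3 of [5] requires in particular that

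$$
4\mu_2\,\operatorname{Re}q_{\rm av}(s)\,\min_l\operatorname{Re}\big(c_lsq_l(s)\big)>\mu_n^2\max_l|q_l(s)-q_{\rm av}(s)|^2
$$

for all $s=j\nu\ne0$. Dividing by $\nu^2$ and letting $\nu\to0$ gives

$$
\mu_n^2\max_l(\tau_l-\tau_{\rm av})^2\le4\mu_2\min_lc_l\tau_l . \tag{8}
$$

Let $w$ equal $\tau-\tau_{\rm av}\mathbb 1$ on $S$ and zero elsewhere. The left side of (1) is at most $w^{\mathsf T}L_{\rm dc}w\le\mu_n\|w\|^2$. By (8) and $\mu_2\le\mu_n$, this is at most $4|S|\min_lc_l\tau_l$. Hence the condition of [5] implies Condition B on such a subnetwork. The framework of [5] also covers other controllers and generators with damper windings, which we do not treat.

## VI. Case study: HVDC grids

The following two comparisons are analytical. All VSCs have capacitance $c$ and the same $k_\omega$, and all dc lines have conductance $g=\bar g$.

**Example 1 (Point-to-point link).** Put $a_l=g\tau_l/c$. The conditions compare as follows.

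| Condition | Requirement |
|---|---|
| [1, Cond. 2] | $a_1<2$ and $a_2<2$ |
| [5], through (8) | at least $(a_1-a_2)^2\le8\min(a_1,a_2)$ |
| Condition B | $(a_1-a_2)^2\le4(a_1+a_2)$ |

For instance, only Condition B certifies $(a_1,a_2)=(1,6)$. At $(1,7)$, Theorem 2 gives an unstable system with this very link.

**Example 2 (Chain of converters).** Take a path of $n\ge4$ VSCs, with $n$ even. Let the time constants alternate between $\tau_0+\delta$ and $\tau_0-\delta$, where $0\le\delta<\tau_0$.

The bound of [1] requires $\tau_0+\delta<c/g$. Since $\mu_2\le\pi^2g/n^2$ and $\mu_n\ge2g$, inequality (8) requires

$$
\delta^2\le\frac{\pi^2}{n^2}\,\frac{c\tau_0}{g}.
$$

Rule b) of Corollary 1 certifies all $\delta^2\le c\tau_0/g$, for every $n$. This is nearly exact, because (1) fails for the whole path once $\delta^2>\frac n{n-1}\,c\tau_0/g$.

## VII. Conclusion and outlook

For the linearized model of [1] on terminated graphs, Conditions A and B describe exactly the gains that are safe for all ac parameters, all dc nodes, and all dc conductances below given bounds. On every graph, these gains give asymptotic stability exactly when Conditions C and D hold.

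Necessity is a worst-case statement. A particular grid may be stable with other gains, and the destabilizing parameters we construct need not be typical. Line inductances, nonzero nominal dc flows, and current limits lie outside the model and may restrict large derivative gains. Exact conditions that include these effects remain to be found.

## Appendix

### A. Proofs of the stability results

**Proof of Lemma 1.** Summing (6) over $l\in S$ gives (1).

For the converse, we use the max-flow min-cut theorem [13]: the largest flow value equals the smallest cut capacity. For a dc line $e=\{l,k\}$, put $a_e=\bar g_{lk}(\tau_l-\tau_k)^2$. Join a source to a vertex for each line $e$, with capacity $a_e$. Join this vertex to both ends of $e$, with infinite capacity. Join each bus $l$ to a sink, with capacity $4c_l\tau_l$.

Consider a finite cut, and let $S$ be the set of buses on its source side. Only lines with both ends in $S$ can lie on that side. By (1), the capacity of the cut is at least

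$$
\sum_{e\not\subseteq S}a_e+4\sum_{l\in S}c_l\tau_l\ge\sum_ea_e .
$$

Hence a maximum flow saturates all source arcs. Let $\lambda_{lk}$ be the fraction of the flow through $e$ that goes to $l$, or $1/2$ if $a_e=0$. The sink capacities give (6). ∎

**Proof of Proposition 1.** The first three sums in $V$ are positive definite in $(\eta,x,P)$, and the last is nonnegative.

Put $\psi_l=x_l+\tau_l\dot x_l$. Move all terms of (2) to the left, multiply by $\sigma_l\psi_l$, and sum over $l$. We treat the resulting terms in turn. First,

$$
\psi_l(c_l\dot x_l+d_lx_l)=\tfrac{d}{dt}\tfrac12(c_l+\tau_ld_l)x_l^2+c_l\tau_l\dot x_l^2+d_lx_l^2 .
$$

Second, $k_{{\rm g},l}>0$ implies $\tau_l=0$, so (3) gives

$$
-\psi_lP_l=\big(T_lP_l\dot P_l+P_l^2\big)/k_{{\rm g},l}.
$$

Third, $\sigma_l\psi_l=\rho_l\dot\theta_l$ at machines and VSCs, and $\rho$ is constant along ac lines. Thus

$$
\sum_l\sigma_l\psi_l(L_{\rm ac}\theta)_l=\tfrac d{dt}\tfrac12\sum_{\{l,k\}\in\mathcal E_{\rm ac}}\rho_lb_{lk}(\theta_l-\theta_k)^2 .
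$$

Fourth, $\sigma$ is constant along dc lines. Each dc line therefore contributes $\sigma_lg_{lk}(\psi_l-\psi_k)(x_l-x_k)$. With $w=x_l-x_k$ and $\Delta=\tau_l-\tau_k$, we have $\psi_l-\psi_k=w+\Delta\dot x_l+\tau_k\dot w$. Hence

$$
(\psi_l-\psi_k)w=\big(w+\tfrac12\Delta\dot x_l\big)^2-\tfrac14\Delta^2\dot x_l^2+\tfrac d{dt}\tfrac12\tau_kw^2 .
$$

The left side is unchanged when $l$ and $k$ are exchanged. Use this identity with weight $\lambda_{lk}$ and the exchanged identity with weight $\lambda_{kl}$. The time derivatives add up to $\dot V$, and the coefficient of $\dot x_l^2$ outside the squares is $\sigma_le_l$. This proves (7). ∎

**Proof of Proposition 2.** i) At an equilibrium, $P_l=-k_{{\rm g},l}x_l$. Moreover, $\dot\eta=0$ shows that $\kappa_lx_l$ is constant on each ac subnetwork, and hence so is $\sigma_lx_l$. Multiply (2) by $\sigma_lx_l$ and sum. The ac terms cancel, leaving

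$$
\sum_l\sigma_l(d_l+k_{{\rm g},l})x_l^2+\sum_{\{l,k\}\in\mathcal E_{\rm dc}}\sigma_lg_{lk}(x_l-x_k)^2=0 .
$$

So $\sigma_lx_l$ is also constant along dc lines, and thus on the whole graph. Under Condition C it vanishes at some node. Then $x=0$, $P=0$, and $L_{\rm ac}\theta=0$, which gives $\eta=0$. If Condition C fails, $x_l=1/\sigma_l$ and $\eta=0$ form a nonzero equilibrium.

ii) If $(\nu,\xi)$ violates Condition D, then $x=\xi$ solves (5) at $s=j\nu$.

Conversely, let $x\ne0$ solve (5) at $s=j\nu$ with $\nu>0$. The real part of this mode is a periodic solution. Along it, $V$ is nonincreasing and hence constant, so every term in (7) vanishes identically. For the complex amplitudes, this gives $x_l=0$ whenever $d_l+k_{{\rm g},l}>0$, and

$$
e_lx_l=0,\qquad x_k=\big(1+\tfrac{j\nu}2(\tau_l-\tau_k)\big)x_l\quad\text{if }\lambda_{lk}>0. \tag{9}
$$

Suppose $x$ is not identically zero on some dc subnetwork. Let $l$ maximize $|x_l|$ on it.

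If $\tau_l>0$, then (9) gives $e_l=0$. By the definition of $e_l$, some $k\sim l$ has $\lambda_{lk}>0$ and $\tau_k\ne\tau_l$. Then (9) gives $|x_k|>|x_l|$, a contradiction.

Every maximizer therefore has $\tau_l=0$ and is a dc node. At such a node, (5) gives

$$
|x_l|^2\operatorname{Re}y_l(j\nu)+\sum_{k\sim l}g_{lk}\big(|x_l|^2-\operatorname{Re}(\bar x_lx_k)\big)=0 .
$$

All terms are nonnegative, so $x_k=x_l$ for every $k\sim l$. By connectivity, every node of the subnetwork is a maximizer. This is impossible, since the subnetwork contains a VSC.

Thus $x$ is supported on $\mathcal U$, and (5) becomes $L_{\rm ac}x=\nu^2\operatorname{diag}(c)x$. The real or the imaginary part of $x$ violates Condition D. ∎

### B. Proofs of the converse results

We first allow zero line weights and leave a nonempty set of nodes *open*. We use the default $\tau$.

- At an open machine or dc node, $d_l=0$ and the parameters $c_l,k_{{\rm g},l},T_l$ are still to be chosen.
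- An open VSC has a pendant machine whose parameters and line are still to be chosen. This machine is omitted for the moment.

Let $r_l$ be the left side of (5) without the unchosen parts. Thus $y_lx_l$ is omitted at open machines and dc nodes, and the pendant line is omitted at open VSCs.

**Lemma 2 (A power surplus gives a growing mode).** *Let $\nu>0$, and let $x(s)$ be continuous near $s=j\nu$. Suppose that $r_l=0$ near $j\nu$ at all nodes that are not open. Suppose also that*

$$
\operatorname{Re}(\bar z_lr_l)<0\quad\text{at } s=j\nu \tag{10}
$$

*at all open nodes. Then the missing parameters have positive values for which the system has an eigenvalue with positive real part. Such an eigenvalue persists when zero line weights are replaced by sufficiently small positive ones.*

**Proof.** Let $w(s)$ be continuous near $j\nu$, with $w(j\nu)=\alpha+j\beta$ and $\alpha>0$. At $s=j\nu$, the equation

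$$
cs+\frac{k}{1+Ts}=w(s) \tag{11}
$$

has the real solution $k=\alpha(1+\nu^2T^2)$, $c=\alpha T+\beta/\nu$. Fix $T>0$ so large that $c>0$. The numbers $j\nu$ and $1/(1+j\nu T)$ are linearly independent over $\mathbb R$. By continuity, (11) has a solution with $c,k>0$ for every $s$ near $j\nu$.

At an open node, put $w_l=-r_l/z_l$. By (10), this is continuous near $j\nu$ and has positive real part there. At an open machine or dc node, $z_l=x_l$, and solving (11) with $w=w_l$ restores (5).

At an open VSC, choose any susceptance $b>0$ for the pendant line. Put $w_l'=(1/w_l-s/b)^{-1}$, which also has positive real part at $j\nu$. Choose the pendant machine by (11) with $w=w_l'$, and give it the amplitude $x_l'=w_lz_l/w_l'$. The flow on the pendant line is

$$
b(z_l-x_l')/s=w_lz_l=-r_l=w_l'x_l' .
$$

So (5) holds at both ends of that line.

There are finitely many open nodes, so we can make all these choices at one $s$ near $j\nu$ with $\operatorname{Re}s>0$. This $s$ is an eigenvalue. The last claim holds because, for a fixed graph, the system matrix depends continuously on the line weights. ∎

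**Proof of Theorem 2.** Theorem 1 gives i) ⇒ ii). A governed instance satisfies Condition C and has $\mathcal U=\emptyset$, so ii) ⇒ iii).

It remains to construct an unstable governed instance when i) fails. In both constructions below, $d_l=0$ everywhere. Lines not mentioned have weight zero before Lemma 2 is applied. Nodes not mentioned have amplitude zero and arbitrary governed parameters, so their equations hold trivially.

*Condition B fails.* Choose a connected set $S$ that violates (1), and declare its nodes open. Give the dc lines inside $S$ the conductances $\bar g_{lk}$, and let $L$ be their Laplacian on $S$. Define

$$
p_l=c_l\tau_l-\tfrac14\tau_l(L\tau)_l,\qquad l\in S.
$$

The violation of (1) says that the mean $p_{\rm av}$ of $p$ is negative. Since $S$ is connected, some real vector $\zeta$ satisfies $p+L\zeta=p_{\rm av}\mathbb 1$. On $S$, take the amplitudes

$$
x=\mathbb 1-\tfrac{j\nu}2\tau+\nu^2\zeta ,
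$$

independent of $s$. Put $\hat c_l=c_l$ at VSCs and $\hat c_l=0$ at dc nodes, so that $\hat c_l\tau_l=c_l\tau_l$. At $s=j\nu$, as $\nu\to0$,

$$
\begin{aligned}
z_l&=\kappa_l\big(1+\tfrac{j\nu}2\tau_l\big)+O(\nu^2),\\
r_l&=j\nu\hat c_lx_l+(Lx)_l\\
&=j\nu\big(\hat c_l-\tfrac12(L\tau)_l\big)+\nu^2\big(\tfrac12c_l\tau_l+(L\zeta)_l\big)+O(\nu^3).
\end{aligned}
$$

Multiplying these expansions gives

$$
\operatorname{Re}(\bar z_lr_l)=\kappa_l\nu^2\big(p_l+(L\zeta)_l\big)+O(\nu^3)=\kappa_l\nu^2p_{\rm av}+O(\nu^3).
$$

Thus (10) holds for small $\nu>0$, and Lemma 2 applies. This also proves the last statement of the theorem.

*Condition A fails.* There is a simple cycle $l_0,l_1,\dots,l_m=l_0$ whose line gains $\gamma_1,\dots,\gamma_m$ have product $\Gamma\ne1$. Line $i$ runs from $l_{i-1}$ to $l_i$. After reversing the direction if necessary, $\Gamma>1$.

The cycle contains both ac and dc lines, since otherwise $\Gamma=1$. It contains no pendant machine. Declare its nodes open. Put $f_1=1$ and $f_{i+1}=\Gamma^{-1/m}\gamma_if_i$. Then $f_{m+1}=f_1$ and

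$$
0<f_{i+1}<\gamma_if_i\qquad(i=1,\dots,m). \tag{12}
$$

Give the dc lines of the cycle the conductances $\bar g$, and give its ac lines the susceptance $\nu$. On the cycle, take $x_l=1+\varepsilon\zeta_l$, with complex $\zeta_l$ to be chosen. As $s=j\nu\to0$, we have $z_l\to\kappa_lx_l$, and the capacitor term in $r_l$ tends to zero.

We compute the limiting contribution of line $i$ to $\operatorname{Re}(\bar zr)$ at its two ends. Write $a=l_{i-1}$, $a'=l_i$, and $\delta_i=\zeta_a-\zeta_{a'}$.

- A dc line contributes $\varepsilon\kappa_a\bar g_{aa'}\operatorname{Re}\delta_i+O(\varepsilon^2)$ at $a$, and $-\varepsilon\kappa_{a'}\bar g_{aa'}\operatorname{Re}\delta_i+O(\varepsilon^2)$ at $a'$.
- An ac line contributes $\operatorname{Im}(z_a\bar z_{a'})=\varepsilon\kappa_a\kappa_{a'}\operatorname{Im}\delta_i+O(\varepsilon^2)$ at $a$, and the negative of this at $a'$.

Prescribe $\operatorname{Re}\delta_i=f_i/(\kappa_a\bar g_{aa'})$ on dc lines and $\operatorname{Im}\delta_i=f_i/(\kappa_a\kappa_{a'})$ on ac lines. The imaginary parts on dc lines and the real parts on ac lines remain free. Both kinds of line occur, so we can arrange $\sum_i\delta_i=0$. These increments then define a vector $\zeta$.

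To first order, line $i$ now contributes $\varepsilon f_i$ at $l_{i-1}$ and $-\varepsilon\gamma_if_i$ at $l_i$. Therefore

$$
\lim_{\nu\to0}\operatorname{Re}(\bar z_{l_i}r_{l_i})=\varepsilon(f_{i+1}-\gamma_if_i)+O(\varepsilon^2).
$$

By (12), all these limits are negative for some small $\varepsilon>0$. Fix this $\varepsilon$ and then take $\nu>0$ small. Now (10) holds, and Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** For $\operatorname{Re}s\ge0$, consider the dc-node block of $L_{\rm dc}+\operatorname{diag}(y_l(s))$. Its Hermitian part dominates the corresponding block of $L_{\rm dc}$. That block is positive definite, because each dc subnetwork contains a VSC. The inverse in the Schur complement is therefore uniformly bounded. Since $k_{p,l}>0$, the matrix $G$ is analytic and bounded on the closed right half-plane.

i) For $u\neq0$, the function $\operatorname{Re}\,u^*G(s)u$ is bounded and harmonic, and it is positive on the imaginary axis except possibly at zero. By the Poisson formula, it is positive for $\operatorname{Re}s>0$ as well.

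Let $x$ solve (5) with $s\ne0$ and $\operatorname{Re}s\ge0$. Let $z_{\rm c}$ be the VSC part of $z$. Eliminate the dc nodes, multiply the remaining equations by $\bar z_l$, and sum:

$$
z_{\rm c}^*G(s)z_{\rm c}+\sum_{l\in\mathcal N_{\rm ac}}y_l(s)|x_l|^2+\tfrac1sz^*L_{\rm ac}z=0 .
$$

Every term has nonnegative real part. Hence $z_{\rm c}=0$, and $x$ vanishes at all dc buses.

If $\operatorname{Re}s>0$, then $\operatorname{Re}y_l(s)>0$ at all machines, so $x=0$. If $s=j\nu$, then $x$ is supported on $\mathcal U$, and Condition D gives $x=0$. Finally, Condition A holds by Section V-A. Proposition 2 therefore handles $s=0$ and shows that Conditions C and D are necessary.

ii) Choose $z_{\rm c}$ with $\operatorname{Re}\,z_{\rm c}^*G(j\nu)z_{\rm c}<0$. After a small perturbation, all its entries are nonzero. Keep $z_{\rm c}$ fixed as $s$ varies. The control law and the dc-node equations then determine continuous amplitudes at all dc buses.

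Add three machines whose amplitudes are the cube roots of unity. Declare these machines and all VSCs open. Without ac lines, the numbers $\operatorname{Re}(\bar z_lr_l)$ at $s=j\nu$ have a negative sum over the open nodes.

An ac line of susceptance $b$ between $l$ and $k$ adds $(b/\nu)\operatorname{Im}(z_l\bar z_k)$ to this number at $l$ and subtracts it at $k$. Draw an arc $l\to k$ whenever $\operatorname{Im}(z_l\bar z_k)>0$. The three machines form a directed cycle. For each VSC, the three imaginary parts formed with these machines sum to zero and are not all zero. So each VSC has an arc to that cycle and an arc from it, and the directed graph is strongly connected.

Routing along directed paths, we can thus add any real vector with zero sum by using nonnegative susceptances. Choose them so that all numbers $\operatorname{Re}(\bar z_lr_l)$ equal their negative mean. Lemma 2 adds one machine per VSC and gives the growing mode. Small additional susceptances make the ac network connected. ∎

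### C. Proofs for Section V

**Proof of Corollary 1.** Under a), use $(\tau_l-\tau_k)^2\le\tau_l^2+\tau_k^2$. The left side of (1) is then at most

$$
\sum_{l\in S\cap\mathcal N_{\rm c}}\tau_l^2/r_{{\rm eq},l}\le4\sum_{l\in S}c_l\tau_l .
$$

Under b), the shares $\lambda_{lk}=\tau_l/(\tau_l+\tau_k)$ satisfy (6). Lines between two dc nodes have zero mismatch and may be shared equally.

For the converse, let $S$ consist of the VSC $l$ and its dc neighbors. Then (1) reads $\tau_l^2/r_{{\rm eq},l}\le4c_l\tau_l$, which is a). ∎

**Proof of Proposition 3.** i) Either alternative of [1, Cond. 5] gives each $k\in\mathcal U$ an ac neighbor $l\notin\mathcal U$ that has no other neighbor in $\mathcal U$. Row $l$ of the equation in Condition D reads $-b_{lk}\xi_k=0$. Hence $\xi=0$.

ii) Let $(\nu,\xi)$ violate Condition D, and let $S\subseteq\mathcal U$ be the support of $\xi$. Since the graph is connected and $S$ contains no VSC, some node $m\notin S$ has an ac line into $S$. Row $m$ confines $\xi$ to the hyperplane $\sum_{k\in S}b_{mk}\xi_k=0$ of $\mathbb R^S$, where absent lines have $b_{mk}=0$.

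Rescale $\xi$ so that $\|\xi\|=\nu$. Then

$$
c_l=\frac{(L_{\rm ac}\xi)_l}{\|\xi\|^2\,\xi_l},\qquad l\in S .
$$

Thus $(c_l)_{l\in S}$ lies in the smooth image of a relatively open subset of a hyperplane. This image is a null set in $\mathbb R^S$. Taking the union over the finitely many supports proves the claim. ∎
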